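# Tight Lower Bounds for SAG, SAGA, and IAG with Arbitrary Constant Momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhu, Heath, and Mitra recently showed that SAG, SAGA, and IAG gain a constant factor of accuracy every $\tilde O(\kappa\tau)$ iterations on a strongly convex sum of $N$ smooth, possibly non-convex, functions. Here $\kappa$ is the condition number and $\tau$ measures the staleness of the stored gradients. We determine how far this can be improved by *any* constant-coefficient linear recursion driven by the same gradient estimators, with unlimited memory and arbitrary momentum. Under bounded delays, the optimal order is $\kappa\tau$, so acceleration is impossible. Under Markov sampling, it is $\kappa t_{mix}/\pi_{\min}$, which settles a tightness question raised by those authors. Under uniform sampling, momentum gives a partial acceleration, and the optimal order is $N+(N\kappa)^{2/3}$. The lower bounds use one-dimensional quadratics and apply both in expectation and with high probability.

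## 1 Introduction

This paper concerns the problem

$$\min_x\ f(x)=\frac1N\sum_{i=1}^N f_i(x),\tag{1}$$

with $N\ge2$ components that are $L$-smooth and an average that is $\mu$-strongly convex. The components need not be convex. We write $x^*$ for the minimizer and $\kappa=L/\mu$.

**Methods with a Gradient Table.** SAG [17], SAGA [7], and IAG [5] evaluate one component gradient per iteration and keep old values for the others. Zhu, Heath, and Mitra [22] analyze all three through a bound on the age of these values. They obtain an error of order $e^{-k/T}$ after $k$ iterations, where the *time constant* $T$ is proportional to $\kappa$ times the age bound.

They leave open whether their Markov result is tight in $t_{mix}/\pi_{\min}$, the mixing time divided by the smallest stationary probability. They also propose carrying their framework over to accelerated single-loop methods.

We address both points by finding the best time constant among *time-invariant methods*. This class contains the three algorithms with any step-size, together with all their constant-parameter momentum variants.

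| Sampling | Bound in [22] | Best time-invariant method |
|---|---|---|
| Delays at most $\tau$ | $O(\kappa\tau)$ | $\Theta(\kappa\tau)$ |
| Markov, worst chain | $O\big(\kappa\frac{t_{mix}}{\pi_{\min}}\log\frac{NK}{\delta}\big)$ | $\Theta\big(\kappa\frac{t_{mix}}{\pi_{\min}}\big)$ |
| Uniform I.I.D. | $O\big(\kappa N\log\frac{NK}{\delta}\big)$ | $\Theta\big(N+(N\kappa)^{2/3}\big)$ |

Here $K$ is the horizon and $\delta$ is the failure probability. Our **contributions** are as follows.

- **No Acceleration under Bounded Delays.** Plain IAG is optimal in the class (Theorem 3.5). Thus no analysis that uses only a delay bound and the assumptions in (1) can prove acceleration for a time-invariant method.

- **Tightness under Markov Sampling.** For every mixing time and every $\pi_{\min}\le1/(2N)$, we give a reversible chain that forces $T=\Omega(\kappa t_{mix}/\pi_{\min})$, even if the method is tuned to that chain (Theorem 3.8). Only the logarithm in [22] can be saved, and we remove it.

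- **A Two-Thirds Exponent under Uniform Sampling.** Nesterov's method with the SAGA estimator attains $N+(N\kappa)^{2/3}$, and no time-invariant method does better (Theorem 4.3).

**More Related Work.** The closest lower bounds for general classes of methods scale with $\sqrt\kappa$. Arjevani, Shamir, and Srebro [4] prove $\Omega(\tau\sqrt\kappa)$ for delayed full gradients; see [10] for recent work on momentum under delay. Even [9] proves $\Omega(t_{hit}\sqrt\kappa)$ under Markov sampling, where $t_{hit}$ is the hitting time. These bounds cover more methods than ours, but they leave room for acceleration. On the upper side, linear dependence on $\kappa\tau$ for IAG goes back to Vanli, Gürbüzbalaban, and Ozdaglar [19], and Even analyzes SAG through hitting times using adaptive steps.

Under uniform sampling, the double-loop method Katyusha X [2] attains $N+N^{3/4}\sqrt\kappa$, which is optimal under average smoothness [21]. Our lower bound exceeds this when $\kappa\gg\sqrt N$. Driggs, Ehrhardt, and Schönlieb [8] obtain $\sqrt\kappa$ dependence from constant momentum and the SAGA estimator when the components are convex. Theorem 4.3 shows that this hypothesis cannot be dropped.

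Lower bounds for stationary methods with exact gradients appear in [3, 12, 18, 20]. We borrow from this literature the view of an algorithm as a feedback controller. The use of omitted values of analytic functions comes from simultaneous stabilization [6]. Wu et al. [20] point out that periodic methods would beat time-invariant ones if the plant had a finite non-minimum-phase zero, a phenomenon known from [11]. Exact gradients produce no such zero, whereas the stale gradients in our construction do.

## 2 Technical Background

As in [22], the initial point $x_0$ and the initial table are zero. Let $i_k$ be the index sampled at iteration $k$, and let $y_{i,k}$ be the gradient stored for component $i$ before that iteration. The table changes by the *innovation* $d_k=\nabla f_{i_k}(x_k)-y_{i_k,k}$. The two estimators are

$$g_k^{\rm SAG}=\frac1N\sum_{j\le k}d_j,\qquad g_k^{\rm SAGA}=d_k+\frac1N\sum_{j<k}d_j .$$

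The classical algorithms set $x_{k+1}=x_k-\alpha g_k$, and IAG is SAG with a deterministic order.

**Definition 2.1 (Time-Invariant Method).** A method is time-invariant if, for some real numbers $h_1,h_2,\dots$,

$$x_k=-\sum_{j=1}^k h_j\,d_{k-j}.\tag{2}$$

The $h_j$ may depend on $N,L,\mu$, the sampling model, the horizon, and the failure probability. We write $H(w)=\sum_jh_jw^j$ as a formal power series.

SAG has $h_j=\alpha j/N$, and SAGA has $h_j=\alpha(1+(j-1)/N)$. Any constant-coefficient linear recursion that starts at zero and is driven by these estimators unrolls to (2). Examples include heavy-ball, Nesterov, and triple momentum.

We study three sampling models, each with a staleness scale $\tau\ge N$.

- **Bounded delays.** The order is any deterministic sequence in which every $\tau$ consecutive iterations contain all indices.
- **Markov sampling.** The indices form a stationary ergodic chain, and $\tau=t_{mix}/\pi_{\min}$. The mixing time refers to total variation distance $1/4$.
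- **Uniform sampling.** The indices are independent and uniform, and $\tau=N$.

Let $B=\max\{\|x^*\|,\max_i\|\nabla f_i(0)\|/L\}$.

**Definition 2.2 (Guarantee).** A method has a $(C,T,K,\delta)$-guarantee, with $C\ge1$, if for every instance of (1) there is an event $\mathcal G$ of probability at least $1-\delta$ such that

$$\mathbb E\big[\|x_k-x^*\|^2\mathbf 1_{\mathcal G}\big]\le C^2B^2e^{-2k/T},\qquad 0\le k\le K.\tag{3}$$

Under bounded delays, (3) must hold for every admissible order. Put $\Lambda=2C\kappa\tau$. The guarantee is *informative* if

$$K\ge a\max\{T,\tau\}\log\Lambda\qquad\text{and}\qquad\delta\le\Lambda^{-a},$$

where $a$ is a large absolute constant fixed by our proofs.

A linear rate in expectation has $K=\infty$ and $\delta=0$, so it is informative whatever its prefactor. The proofs of Theorems 3.9, 3.12, and 4.1 in [22] give (3) with $C^2=12\kappa$, and are informative for small $\delta$ and large $K$. That paper defines $B$ through component minimizers, but uses them only to obtain $\|\nabla f_i(x)\|\le L(\|x\|+B)$. Our $B$ also gives this inequality, and it is defined when such minimizers do not exist.

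**Paper Outline.** Section 3 develops the lower-bound argument and applies it to bounded delays and Markov sampling. Section 4 treats uniform sampling. Appendix A states the published results we use, and Appendices B and C prove the matching upper bounds.

## 3 Analysis and Results

The construction is motivated by the following heuristic. When the iterate moves slowly, a stored gradient with curvature $A_i$ and age $\lambda_i$ is off by about $A_i\lambda_i$ times the velocity. Give two groups of components different ages and nearly opposite curvatures. The table average then contains a velocity term with a coefficient of order $L\tau$, whose sign can be reversed without changing $f$. We will prove that a fast time-invariant method cannot tolerate both signs.

**Conventions.** Fix a method with an informative guarantee, and rescale so that $\mu=1$ and $L=\kappa$. We replace $T$ by $\max\{T,\tau\}$ and undo this at the end. There is nothing to prove if $T>\kappa\tau$, so assume $\tau\le T\le\kappa\tau$. After weakening the guarantee, we may take

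$$\delta=\Lambda^{-a},\qquad K=\lceil T\log(1/\delta)\rceil .$$

We choose three absolute constants in order: a small $\beta>0$, a large $\kappa_0\ge1/\beta$, and finally $a$. Assume $\kappa\ge\kappa_0$. Within the proofs, $c>0$ and the constants in $O(\cdot)$ and $\Omega(\cdot)$ do not depend on these three.

The letter $M$ denotes a bound of the form $(a\Lambda)^{O(1)}$ and may change between lines. A quantity is *negligible* if its modulus is at most $M\delta^b$ for a constant $b>0$ independent of $a$. We write $\approx$ for equality up to a negligible error. For large $a$, a negligible quantity is smaller than any given bound $1/M$, uniformly in $\Lambda\ge2$.

### 3.1 Step 1: Eliminating the Method

Call the first $n=\lfloor N/2\rfloor$ indices *slow* and the others *fast*. Put $\sigma_i=1$ for slow indices and $\sigma_i=-n/(N-n)$ for fast ones. Then $\sum_i\sigma_i=0$ and $1/2\le|\sigma_i|\le1$. For $\theta\in\{-1,0,1\}$, define

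$$f_i(x)=\frac{A_i}{2}x^2-x,\qquad A_i=1+\theta\beta\kappa\sigma_i.\tag{4}$$

All three instances have $f(x)=x^2/2-x$ and $x^*=B=1$.

Write $\langle\xi\rangle=\mathbb E[\xi\mid\mathcal G]$, where $\mathcal G$ belongs to the instance under discussion. This operation preserves the linear relation (2) exactly. The next lemma shows that it nearly preserves independence.

**Lemma 3.1 (Conditioning).** If $\xi$ is $\mathcal F$-measurable and $|\eta|\le1$, then

$$\big|\langle\xi\eta\rangle-\langle\xi\,\mathbb E[\eta\mid\mathcal F]\rangle\big|\le8\langle\xi^2\rangle^{1/2}\sqrt\delta .$$

*Proof.* Let $s=\langle\xi^2\rangle^{1/2}$ and $\xi'=\xi\mathbf 1\{|\xi|\le s/\sqrt\delta\}$. Splitting over $\mathcal G$ and its complement gives $\mathbb E|\xi\mathbf 1_{\mathcal G}-\xi'|\le2s\sqrt\delta$. The variable $\eta-\mathbb E[\eta\mid\mathcal F]$ is bounded by $2$ and orthogonal to $\xi'$. Dividing by $\mathbb P(\mathcal G)\ge1/2$ gives the claim. ∎

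We will evaluate generating functions on the complex disk $\mathbb D=\{|w-1|<\beta/T\}$. Call a power series *decaying* if its $k$-th coefficient has modulus at most $Me^{-ck/T}$. Sums and products of decaying series are decaying.

**Fact 3.2.** For small $\beta$, a decaying series is holomorphic and bounded by $M$ on $\mathbb D$. If its coefficients of degree at most $K$ are bounded by $M\delta^{1/4}$, then it is negligible on $\mathbb D$.

*Proof.* On $\mathbb D$ we have $|w|^k\le e^{\beta k/T}$, which gives the first claim. For the second, the degrees up to $K$ contribute at most $M\delta^{1/4-\beta}$, and the rest contribute at most $M\delta^{c-\beta}$. ∎

Both sampling processes in this section will satisfy

$$\mathbb P(\text{index $i$ is missed in a given window of length }j)=O(e^{-cj/\tau}).\tag{5}$$

If $i=i_k$ was last sampled at time $j$, then $d_k=A_i(x_k-x_j)$. If it was never sampled, then $d_k=A_ix_k-1$. Sum over these cases and apply Cauchy–Schwarz with (3) and (5). This gives

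$$\langle d_k^2\rangle\le M,\qquad\langle|d_k|\rangle\le Me^{-ck/T}\qquad(k\le K).\tag{6}$$

The polynomials

$$X_\theta=1+(1-w)\sum_{k\le K}\langle x_k-1\rangle w^k,\qquad D_\theta=\sum_{k\le K}\langle d_k\rangle w^k$$

are therefore decaying. By (2), $X_\theta\equiv-(1-w)HD_\theta$ modulo $w^{K+1}$. Since $H$ is the same for all instances, $X_0D_\theta-X_\theta D_0$ has no terms of degree at most $K$. Fact 3.2 yields

$$X_0D_\theta\approx X_\theta D_0\quad\text{on }\mathbb D.\tag{7}$$

This relation no longer contains $H$, so we need no assumption on the memory of the method or on the size of its coefficients.

### 3.2 Step 2: Exploiting a Gap between Two Lags

In the next lemma, $\ell_{i,\theta}$ plays the role of the age of component $i$. The series $\gamma$ is needed only for Markov sampling.

**Lemma 3.3 (Lag Gap).** Let $\gamma$ be a decaying series independent of $\theta$, and put $Z_\theta=X_\theta+(1-w)\gamma D_\theta$. Suppose that on $\mathbb D$, for each $\theta$,

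$$D_\theta\approx\sum_{i=1}^N\big(1-(1-w)\ell_{i,\theta}\big)(A_iZ_\theta-1),\tag{8}$$

with holomorphic functions $\ell_{i,\theta}$. Suppose also that $\ell_{i,\theta}=\lambda_s+O(\beta\tau)$ for slow $i$ and $\ell_{i,\theta}=\lambda_f+O(\beta\tau)$ for fast $i$, where $\lambda_s,\lambda_f=O(\tau)$ are real and $\lambda_s-\lambda_f\ge\tau/8$. Then $T=\Omega(\beta^2\kappa\tau)$.

*Proof.* Write the right side of (8) as $N(P_\theta Z_\theta-Q_\theta)$, where

$$P_\theta=1-\frac{1-w}N\sum_iA_i\ell_{i,\theta},\qquad Q_\theta=1-\frac{1-w}N\sum_i\ell_{i,\theta}=1+O(\beta).$$

Relation (7) is unchanged when $Z$ replaces $X$. Substituting (8) into it gives

$$Z_\theta\big[Q_0+(P_\theta-P_0)Z_0\big]\approx Q_\theta Z_0 .$$

The bracket has no zero in $\mathbb D$. Indeed, at a zero we would have $|Z_0|=|Q_0|/|P_\theta-P_0|\ge1/M$, while the display would make $Z_0$ negligible.

For $\theta=\pm1$, the assumptions give $P_\theta-P_0=-\theta(1-w)\psi_\theta$, where $\psi_\theta$ is holomorphic and

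$$\psi_\theta=\psi\,(1+O(\beta)),\qquad\psi=\beta\kappa\frac nN(\lambda_s-\lambda_f)\ge\frac{\beta\kappa\tau}{24}.$$

Hence $\Phi=(1-w)Z_0/Q_0$ never equals $1/\psi_1$ or $-1/\psi_{-1}$. The function

$$F=\frac{\Phi+1/\psi_{-1}}{1/\psi_1+1/\psi_{-1}}$$

thus omits $0$ and $1$ on $\mathbb D$. Also $|F(1)|\le1$, because $\Phi(1)=0$.

Schottky's theorem (Fact A.1) bounds $F$ on the disk of half the radius, so $\Phi=O(1/\psi)$ there. Since $Z_0(1)=Q_0(1)=1$, Cauchy's estimate gives

$$1=|\Phi'(1)|=O\Big(\frac{T}{\beta\psi}\Big).\qquad∎$$

### 3.3 Application to Bounded Delays

Assume $\tau\ge4N$ and $N\ge24a\log\Lambda$. We generate an order at random. At each iteration, independently choose the slow group with probability $p_s=2n/\tau\le1/4$, and the fast group otherwise. Within each group, take the indices cyclically.

A group of size $\nu$ and selection probability $p$ satisfies $p\tau\ge2\nu$. Let $R$ be the time needed to select it $\nu$ times. Chernoff's bound gives

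$$\mathbb P(R>j)\le e^{-jp/8}\le e^{-j\nu/(4\tau)}\qquad(j\ge\tau),\tag{9}$$

which proves (5).

Let $\mathcal G$ be the event that every window of length $\tau$ in $[0,K]$ contains all indices. Its complement has probability at most $2(K+1)e^{-n/4}\le\delta$. On $\mathcal G$, the order extends to an admissible infinite one by repeating its last $\tau$ entries. The deterministic guarantee therefore implies (3) for this random order.

After iteration $k$, the stored gradients of a group with curvature $A$ sum to

$$\sum_{j\le k}(Ax_j-1)\eta_{j,k}.$$

Here $\eta_{j,k}$ indicates that the group is selected at time $j$ and fewer than $\nu$ times in $(j,k]$. This indicator is independent of $x_j$ and has mean $p\,\mathbb P(R>k-j)$.

Define $J$ by $\mathbb P(J=j)=\mathbb P(R>j)/\mathbb ER$. As $\mathbb ER=\nu/p$,

$$p\sum_j\mathbb P(R>j)w^j=\nu\big(1-(1-w)\ell(w)\big),\qquad\ell(w)=\sum_j\mathbb P(J>j)w^j .$$

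The whole table sums to $\sum_{j\le k}d_j$. Lemma 3.1 thus proves (8), with $\gamma=0$, coefficient by coefficient up to degree $K$, with error $M\sqrt\delta$. Fact 3.2 transfers it to $\mathbb D$.

It remains to check the lags. By (9), $\mathbb P(J>j)\le8e^{-j/(4\tau)}$ for $j\ge\tau$. Hence $\ell'=O(\tau^2)$ and $\ell=\mathbb EJ+O(\beta\tau)$ on $\mathbb D$. The negative binomial moments give

$$\mathbb EJ=\frac{\mathbb E[R(R-1)]}{2\,\mathbb ER}=\frac{\nu+1}{2p}-1 .$$

Thus $\lambda_s+1=\frac{n+1}{2p_s}$, while $\lambda_f+1\le\frac23(n+2)\le\frac{n+1}{4p_s}$. The difference is at least $\frac{n+1}{4p_s}\ge\tau/8$.

Lemma 3.3 now shows that the original time constant satisfies $\max\{T,\tau\}\ge c_0\kappa\tau$ for an absolute $c_0>0$. Taking $\kappa_0>1/c_0$ gives $T\ge c_0\kappa\tau$. The following matching bound is proved in Appendix B.

**Lemma 3.4 (Upper Bound without Logarithms).** Under bounded delays or Markov sampling, SAG and SAGA with $\alpha=c_1/(L\tau)$, for a small absolute $c_1>0$, satisfy

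$$\mathbb E[f(x_k)-f(x^*)]\le O(LB^2)\Big(1-\frac{c_1}{\kappa\tau}\Big)^k\qquad\text{for all }k\ge0.$$

**Theorem 3.5 (Bounded Delays).** Let $\kappa\ge\kappa_0$ and $\tau\ge4N$. Every informative guarantee of a time-invariant method with $N\ge24a\log(2C\kappa\tau)$ has

$$T\ge c_0\kappa\tau .$$

IAG attains $T=O(\kappa\tau)$ with $C=O(\sqrt\kappa)$ and $K=\infty$.

**Main Takeaways.** Constant momentum improves the time constant of IAG by at most a constant factor, even if the prefactor may be exponential in a small multiple of $N$. In contrast, a double-loop method can hold its iterate for $\tau$ iterations and then take an exact Nesterov step, which gives $T=O(\tau\sqrt\kappa)$. Time invariance therefore costs a factor of at least order $\sqrt\kappa$.

### 3.4 Extension to Markov Sampling

Fix an integer $t\ge1$ and a number $0<p\le1/(2N)$. Give each slow index mass $\pi_i=p$, and each fast index mass $\pi_f=(1-np)/(N-n)\ge2p$. Put $q=(4(1-p))^{-1/t}$.

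The chain starts with a *fresh draw* from $\pi$. At each later iteration, it keeps its index with probability $q$ and otherwise makes a fresh draw. It is reversible, and its worst-case distance to stationarity after $k$ steps is $q^k(1-p)$. Hence $t_{mix}=t$ and $\tau=t/p$. We will use

$$q\ge\frac14,\qquad\log\frac1q\ge\frac1t,\qquad\frac1{2t}\le1-q\le\frac{\log4}{t}.$$

Every transition has probability at least $1/(2\tau)$, so (5) holds.

The new difficulty is that the method can react to a component while the chain stays on it. As a result, $x_k$ and $i_k$ may be strongly correlated. We first show that the guarantee itself limits this reaction. Let $m$ be the largest integer with $q^m\ge\sqrt\delta$. Then $m\le K$ and $q^m<4\sqrt\delta$.

**Lemma 3.6 (Short-Time Response).** We have $|h_j|\le Mq^{-j/2}$ for $j\le m$. The series $\gamma(w)=\sum_{j\le m}h_jq^jw^j$ is decaying, and $\gamma=O(t/\kappa)$ on $\mathbb D$.

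*Proof.* For real $|A|\le\kappa/2$, use the functions in (4) with curvatures $A,\,2-A,\,1,\dots,1$. For $k\le m$, the event $i_0=\dots=i_{k-1}=1$ has probability at least $pq^k\ge2\delta$. On this event, $x_k$ takes a deterministic value $u_k$. By (3), $(u_k-1)^2pq^k/2\le C^2$, and so $|u_k|\le Mq^{-k/2}$.

Let $U=\sum_ku_kw^k$. Along the constant order, the innovations have generating function $A(1-w)U-1$. Thus (2) reads

$$U\big(1+A(1-w)H\big)=H .$$

Taking $A=0$ proves the bound on $h_j$, which makes $\gamma$ decaying.

Let $U_m$ and $H_m$ be the truncations at degree $m$. The polynomial $U_m(1+A(1-\zeta)H_m)-H_m$ in $\zeta$ has terms only in degrees $m<k\le2m+1$, with coefficients at most $Mq^{-k/2}$. It is therefore negligible for $|\zeta|<q^{3/4}$. At a zero of $1+A(1-\zeta)H_m$ in that disk, its modulus would be $|H_m|\ge1/\kappa$. So there is no such zero.

Varying $A$ shows that $F=\frac\kappa2(1-\zeta)H_m$ omits all real values of modulus at least one. Since $F(q)$ is real, $|F(q)|<1$. Apply Fact A.1 to $(1+F)/2$ on the disk about $q$ of radius $q/(4t)\le q^{3/4}-q$. This gives $F(qw)=O(1)$ for $w\in\mathbb D$. Finally, $\gamma(w)=H_m(qw)$ and $|1-qw|\ge1/(4t)$. ∎

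**Lemma 3.7 (Markov Lags).** With this $\gamma$, the hypotheses of Lemma 3.3 hold.

*Proof.* Fix $\theta$ and $i$. For $k\le K$, put

$$x_{i,k}=\frac{\langle x_k\mathbf 1\{i_k=i\}\rangle}{\pi_i},\qquad d_{i,k}=\frac{\langle d_k\mathbf 1\{i_k=i\}\rangle}{\pi_i}.$$

Terms with negative time indices are zero. We claim that, with errors at most $M\delta^{1/4}$,

$$A_ix_{i,k}-1\approx\sum_{j\le k}\big(\pi_i+(1-\pi_i)q^{k-j}\big)d_{i,j},\tag{10}$$

$$x_{i,k}+\sum_{l=1}^mh_lq^ld_{i,k-l}\approx\langle x_k\rangle+\sum_{l=1}^mh_lq^l\langle d_{k-l}\rangle.\tag{11}$$

*Proof of (10).* On $\{i_k=i\}$, the innovations of component $i$ telescope to

$$A_ix_k-1=\sum_{j\le k}d_j\mathbf 1\{i_j=i\}.$$

Multiply by $\mathbf 1\{i_k=i\}$ and apply Lemma 3.1 to each summand, conditioning on the history through time $j$. The factor in (10) is the $(k-j)$-step transition probability from $i$ to itself.

*Proof of (11).* Let $J_k$ be the time since the last fresh draw, and define

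$$\chi_k=\frac{\mathbf 1\{i_k=i\}}{\pi_i}-1,\qquad z=x_k+\sum_{l=1}^mh_ld_{k-l}\mathbf 1\{J_k\ge l\}.$$

For $l\le k$, the event $\{J_k\ge l\}$ has probability $q^l$ and is independent of the history through time $k-l$. It also forces $\chi_k=\chi_{k-l}$. Since $|h_l|\le M\delta^{-1/4}$, Lemma 3.1 shows that the difference between the sides of (11) is $\langle z\chi_k\rangle$, up to $M\delta^{1/4}$. We bound this quantity in two parts.

On $\{J_k=j\}$ with $j\le m$, equation (2) gives $z=-\sum_{l>j}h_ld_{k-l}$. This depends only on samples before the last fresh draw. Hence $z\mathbf 1\{J_k\le m\}$ is independent of $i_k$. Since $\mathbb E\chi_k=0$ and $\langle z^2\rangle^{1/2}\le M\delta^{-1/4}$, Lemma 3.1 bounds its contribution by $M\delta^{1/4}$.

For the other part, Cauchy–Schwarz gives $\langle|x_k|\mathbf 1\{J_k>m\}\rangle\le Mq^{m/2}$. Lemma 3.1 and Cauchy–Schwarz give, for $l\le\min\{m,k\}$,

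$$\begin{aligned}\langle|d_{k-l}|\mathbf 1\{J_k>m\}\rangle&\le q^l\langle|d_{k-l}|\mathbf 1\{J_{k-l}>m-l\}\rangle+M\sqrt\delta\\&\le Mq^{(m+l)/2}+M\sqrt\delta .\end{aligned}$$

Multiplying by $|h_l|\le Mq^{-l/2}$ and summing yields $\langle|z|\mathbf 1\{J_k>m\}\rangle\le M\delta^{1/4}$. This proves (11).

*The lags.* The polynomial $D^{(i)}=\sum_{k\le K}d_{i,k}w^k$ is decaying by (6). Eliminate $x_{i,k}$ between (10) and (11), multiply the generating functions by $1-w$, and apply Fact 3.2. On $\mathbb D$, this gives

$$A_iZ_\theta-1\approx\pi_i\big(1+(1-w)b_i\big)D^{(i)},\qquad b_i=\frac1{\pi_i}\Big(\frac{1-\pi_i}{1-qw}+A_i\gamma\Big).$$

Lemma 3.6 gives $A_i\gamma=O(\beta t)$. Thus $b_i=O(\tau)$ and $1+(1-w)b_i=1+O(\beta)$. As $D_\theta=\sum_i\pi_iD^{(i)}$, relation (8) holds with

$$\ell_{i,\theta}=\frac{b_i}{1+(1-w)b_i}=\frac{1-\pi_i}{\pi_i(1-q)}+O(\beta\tau).$$

The gap is $\lambda_s-\lambda_f=(1/p-1/\pi_f)/(1-q)\ge\tau/3$. ∎

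Lemmas 3.3, 3.4, and 3.7 together give the following.

**Theorem 3.8 (Markov Sampling).** Let $N\ge2$ and $\kappa\ge\kappa_0$. For every integer $t\ge1$ and every $p\in(0,1/(2N)]$, there is a reversible ergodic chain with $t_{mix}=t$ and $\pi_{\min}=p$ on which every informative guarantee of a time-invariant method has

$$T\ge c_0\,\kappa\,\frac{t_{mix}}{\pi_{\min}} .$$

On every ergodic chain, SAG and SAGA attain $T=O(\kappa t_{mix}/\pi_{\min})$ with $C=O(\sqrt\kappa)$, $K=\infty$, and $\delta=0$.

**Main Takeaways.** The factors $\kappa$, $t_{mix}$, and $1/\pi_{\min}$ in [22] are necessary simultaneously. The lower bound survives discarding any event of probability $\Lambda^{-a}$, so it applies to high-probability statements. The factor $\log(NK/\delta)$ in the time constant is unnecessary: Markov's inequality turns Lemma 3.4 into a high-probability bound with $1/\delta$ in the prefactor. The step-size then depends on neither $K$ nor $\delta$.

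## 4 Extension to Uniform Sampling

Under uniform sampling, all components have the same mean age, so Lemma 3.3 does not apply. The ages still fluctuate, and we show that these fluctuations impose a weaker limit. We keep the conventions of Section 3, with $\tau=N$. Let $\mathbb E_k$ denote expectation given $i_0,\dots,i_{k-1}$.

**Lemma 4.1 (Noise Amplification).** We have $T=\Omega(\beta(N\kappa)^{2/3})$.

*Proof.* Take $f_i(x)=\frac{A_i}2(x-1)^2$ with $A_i=1+\kappa\sigma_i/2$. Then $\kappa/8\le|A_i|\le\kappa$ and $x^*=B=1$. Put

$$e_k=x_k-1,\qquad\xi_k=d_k-\mathbb E_kd_k=g_k^{\rm SAGA}-e_k .$$

We identify sequences with formal power series, and write $\mathbf 1$ for the all-ones sequence. Let

$$S=\frac{w/N}{1-(1-1/N)w},\qquad\text{so that}\qquad\frac1{1-S}=1+\frac{w}{N(1-w)}.$$

The definition of the SAGA estimator gives $d=(1-S)(e+\xi)$. Solving (2), we get

$$x=\phi\,(\mathbf 1-\xi),\qquad\phi=\frac{H(1-S)}{1+H(1-S)}.$$

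We will bound the deterministic series $Y=(1-S)\phi$ from above and from below.

*(i) Stopping.* Let $I_k$ indicate that $\mathbb E_j\mathbf 1_{\mathcal G}\ge1/2$ for all $j\le k$. This sequence is nonincreasing, $I_0=1$, and $I_k$ is known before $i_k$ is drawn. Doob's inequality gives $\mathbb P(I_K=0)\le2\delta$, and (3) gives $\mathbb E[e_k^2I_k]\le2C^2e^{-2k/T}$.

The variable $v_k=d_k/A_{i_k}$ equals $e_k-e_j$ if $i_k$ was last sampled at time $j$, and equals $e_k$ if it is new. The event that this last time is $j$ has probability $\frac1N(1-\frac1N)^{k-j-1}$ and is independent of $e_jI_j$. Writing $\|\cdot\|_{L^p}$ for moment norms, we conclude that

$$\|\xi_kI_k\|_{L^2}\le\kappa\|v_kI_k\|_{L^2}\le Me^{-ck/T}.\tag{12}$$

Let $\tilde\xi_k=\xi_kI_k$ and $\tilde x=\phi(\mathbf 1-\tilde\xi)$. Then $\tilde x_k=x_k$ when $I_k=1$, and $\tilde x_k$ has mean $s_k=\sum_{j\le k}\phi_j$. Splitting this mean according to $I_k$ gives

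$$|s_k-1|\le Me^{-k/T}+M\sqrt\delta\,\Big(1+\max_{j\le K}|s_j|\Big).$$

Take the maximum over $k\le K$ and absorb the last term. It follows that $|s_k|,|\phi_k|\le M$ for $k\le K$, and that

$$s_k\approx1\qquad(K/4\le k\le K).\tag{13}$$

*(ii) Motion creates noise.* For a random sequence $b$, define the seminorm

$$[b]^2=\sum_{k\le K}e^{2\beta k/T}\|b_kI_k\|_{L^{3/2}}^2 .$$

Young's convolution inequality and the monotonicity of $I_k$ give $[Sb]\le S(e^{\beta/T})[b]\le2[b]$.

Put $u=(1-S)e$ and $v'_k=\mathbb E_kv_k$. Since $v'_k=e_k-\frac1N\sum_{j<k}v_j$, we have $u=(1-S)v'+Sv$. Also $[v']\le[v]$ and $d=u+(1-S)\xi$. Therefore

$$[u]\le5[v]\le\frac{40}\kappa[d]\le\frac{40}\kappa\big([u]+3[\xi]\big).$$

For $\kappa\ge80$, this yields

$$[u]\le240\,[\xi]/\kappa.\tag{14}$$

*(iii) Noise creates motion.* Let $\tilde u=(1-S)(\tilde x-\mathbf 1)$. Each $\tilde u_k$ is a constant minus the martingale sum $\sum_jY_j\tilde\xi_{k-j}$. Fact A.2 gives

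$$\|\tilde u_k\|_{L^{3/2}}^2\ge\frac12\sum_{j\le k}Y_j^2\|\tilde\xi_{k-j}\|_{L^{3/2}}^2 .$$

By (i), $\|\tilde u_k\|_{L^2}\le M$. Hölder's inequality then gives $\|\tilde u_k\|_{L^{3/2}}\le\|u_kI_k\|_{L^{3/2}}+M\delta^{1/6}$. Put $K'=\lfloor K/2\rfloor$ and sum with weights:

$$2[u]^2+M\delta^{1/3-2\beta}\ge\frac12\Big(\sum_{j\le K'}e^{2\beta j/T}Y_j^2\Big)\Big(\sum_{k\le K'}e^{2\beta k/T}\|\tilde\xi_k\|_{L^{3/2}}^2\Big).$$

We have $|\xi_0|=|A_{i_0}-1|\ge1$, so $[\xi]\ge1$. By (12), the last factor differs negligibly from $[\xi]^2$, so it is at least $[\xi]^2/2$. Together with (14), this proves

$$\sum_{j\le K'}e^{2\beta j/T}Y_j^2=O(\kappa^{-2}).\tag{15}$$

*(iv) The mean must reach the minimizer.* From $\phi=Y/(1-S)$ we obtain

$$s_k=\sum_{j\le k}Y_j\Big(1+\frac{k-j}N\Big),\qquad s_k-s_{k-1}=Y_k+\frac1N\sum_{j<k}Y_j .$$

Take $k=K'$. By (15), $Y_{K'}$ is negligible. The second identity and (13) then give $\sum_{j\le K'}Y_j\approx0$. The first identity now gives $\sum_{j\le K'}jY_j\approx-N$. By Cauchy–Schwarz and (15),

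$$\frac N2\le\Big(\sum_{j\ge0}j^2e^{-2\beta j/T}\Big)^{1/2}O(\kappa^{-1})=O\Big(\frac{(T/\beta)^{3/2}}{\kappa}\Big).\qquad∎$$

Lemma 4.1 concerns $\max\{T,N\}$, so we also show that the original time constant satisfies $T\ge N/4$. Take $f_1=(x-1)^2/2$ and $f_i=x^2/2$ for $i>1$. Then $x^*=1/N$ and $B\le1$, and the iterate stays at zero until index $1$ is sampled.

For $k=\lfloor N\log\Lambda\rfloor$, that index is missed in the first $k$ iterations with probability at least $4^{-k/N}\ge\Lambda^{-2}\ge2\delta$. Hence (3) gives $e^{2k/T}\le2N^2C^2\Lambda^2\le\Lambda^4$. Since $k\ge\frac12N\log\Lambda$, we get $T\ge N/4$.

To match these bounds, run Nesterov's method [14] with the SAGA estimator, starting from $\hat x_0=z_0=0$:

$$\begin{aligned}x_k&=\frac{\hat x_k+\rho z_k}{1+\rho},\qquad\hat x_{k+1}=x_k-\frac{\rho^2}\mu g_k^{\rm SAGA},\\ z_{k+1}&=(1-\rho)z_k+\rho x_k-\frac\rho\mu g_k^{\rm SAGA}.\end{aligned}\tag{16}$$

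**Lemma 4.2 (Partial Acceleration).** With $1/\rho=6(N+(N\kappa)^{2/3})$, method (16) satisfies $\mathbb E\|x_k-x^*\|^2\le4\kappa B^2(1-\rho)^k$ for all $k$, on every instance of (1).

The proof is in Appendix C. We have thus obtained the following.

**Theorem 4.3 (Uniform Sampling).** Let $N\ge2$ and $\kappa\ge\kappa_0$. Every informative guarantee of a time-invariant method has

$$T\ge c_0\big(N+(N\kappa)^{2/3}\big).$$

Method (16) attains $T=12(N+(N\kappa)^{2/3})$ with $C=2\sqrt\kappa$, $K=\infty$, and $\delta=0$.

**Main Takeaways.** Uniform sampling permits a polynomial improvement over $N\kappa$ in both parameters. By Theorem 3.5, this improvement cannot be derived from a delay bound alone. The exponent of $\kappa$ nevertheless stops at $2/3$, already for two components in one dimension.

## 5 Conclusion and Future Work

We found the optimal time constant of time-invariant gradient-table methods in each of the three sampling models of [22]. Their bounded-delay rate is optimal, their Markov rate is optimal apart from a removable logarithm, and their uniform rate improves to order $N+(N\kappa)^{2/3}$.

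Our lower bounds use non-convex components, which (1) allows, and make no claim about sums of convex components. They do not cover coefficients that depend on the iteration count, the sampled index, or the age of a gradient. Theorem 3.5 also leaves out the purely cyclic order, where the components have equal mean ages and there is no sampling noise. The best time-invariant rate for that order remains to be determined.

## Appendix A. Useful Facts

**Fact A.1 (Schottky's Theorem).** Suppose $F$ is holomorphic on a disk, omits $0$ and $1$, and has modulus at most $1$ at the center. Then $|F|$ is bounded by an absolute constant on the concentric disk of half the radius.

**Fact A.2 (Martingale Convexity [16]).** For $1<p\le2$ and $\xi\in L^p$,

$$\|\xi\|_{L^p}^2\ge\|\mathbb E[\xi\mid\mathcal F]\|_{L^p}^2+(p-1)\|\xi-\mathbb E[\xi\mid\mathcal F]\|_{L^p}^2 .$$

By iteration, a constant $b$ and martingale differences $\Delta_j$ satisfy $\|b+\sum_j\Delta_j\|_{L^{3/2}}^2\ge\frac12\sum_j\|\Delta_j\|_{L^{3/2}}^2$.

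**Fact A.3 (Hitting Times).** In a finite ergodic chain on at least two states, all expected hitting and return times are at most $2t_{mix}/\pi_{\min}$.

Indeed, the mean return time to $i$ is $1/\pi_i$. For transition matrix $\mathsf P$, the mean hitting time of $i$ from $j\ne i$ is $\pi_i^{-1}\sum_{k\ge0}(\mathsf P^k(i,i)-\mathsf P^k(j,i))$ [1, Ch. 2]. The $k$-th summand is at most $2^{-\lfloor k/t_{mix}\rfloor}$ [13, Ch. 4].

## Appendix B. Proof of Lemma 3.4

We follow the delayed-descent approach of [19, 22], with exponential moments of waiting times in place of a maximum delay.

For $s\ge-1$, let $R_{i,s}\ge1$ be the time from iteration $s$ to the next sample of $i$. Given any history through $s$, its mean is at most $2\tau$, by the delay bound or Fact A.3. Repeated use of Markov's inequality bounds the conditional probability of $R_{i,s}>4\tau l$ by $2^{-l}$. Hence

$$\mathbb E\big[e^{R_{i,s}/(8\tau)}\mid i_0,\dots,i_s\big]=O(1).\tag{17}$$

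Let $\Delta_{i,k}=\nabla f_i(x_k)-y_{i,k}$ and $\epsilon_k=g_k-\nabla f(x_k)$. For both estimators,

$$\|\epsilon_k\|^2\le2\sum_i\Big(\frac1N+\mathbf 1\{i_k=i\}\Big)\|\Delta_{i,k}\|^2 .$$

Smoothness gives

$$\|\Delta_{i,k}\|\le LB\,\mathbf 1\{R_{i,-1}>k\}+\alpha L\sum_{s=0}^{k-1}\|g_s\|\mathbf 1\{R_{i,s}\ge k-s\}.$$

By Cauchy–Schwarz, the square of the last sum is at most

$$16\tau\sum_{s=0}^{k-1}e^{(k-s)/(16\tau)}\|g_s\|^2\mathbf 1\{R_{i,s}\ge k-s\}.$$

Put $\omega=(1-\alpha\mu)^{-1}$, which is at most $e^{1/(16\tau)}$ for small $c_1$. Index $i$ occurs exactly once in $(s,s+R_{i,s}]$, so

$$\sum_i\sum_{k=s+1}^{s+R_{i,s}}\Big(\frac1N+\mathbf 1\{i_k=i\}\Big)e^{(k-s)/(8\tau)}\le\sum_i\Big(\frac{O(\tau)}N+1\Big)e^{R_{i,s}/(8\tau)}.$$

By (17) and $N\le\tau$, the right side has conditional mean $O(\tau)$. The vector $g_s$ is determined by the history through $s$. Exchanging sums therefore gives, for every $K$,

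$$\sum_{k<K}\omega^k\mathbb E\|\epsilon_k\|^2\le O(\tau L^2B^2)+O(c_1^2)\sum_{k<K}\omega^k\mathbb E\|g_k\|^2.\tag{18}$$

Let $r_k=f(x_k)-f(x^*)$. Use smoothness, $\alpha L\le1/2$, the inequality $\|\nabla f(x_k)\|^2\ge2\mu r_k$, and the identity $2\nabla f(x_k)^\top g_k=\|\nabla f(x_k)\|^2+\|g_k\|^2-\|\epsilon_k\|^2$. They give

$$r_{k+1}\le\omega^{-1}r_k-\frac\alpha4\|g_k\|^2+\frac\alpha2\|\epsilon_k\|^2 .$$

Multiply by $\omega^{k+1}$, sum, and apply (18). For small $c_1$, the terms in $g_k$ have a nonpositive total. Thus $\omega^K\mathbb Er_K\le r_0+O(\alpha\tau L^2B^2)=O(LB^2)$. ∎

## Appendix C. Proof of Lemma 4.2

We combine Nesterov's potential with the usual recursion for the SAGA table error [8, 15]. A negative term supplied by strong convexity pays for that error.

Put $\alpha=\rho^2/\mu$, $G_k=\nabla f(x_k)$, and

$$V_k=f(\hat x_k)-f(x^*)+\frac\mu2\|z_k-x^*\|^2,\qquad W_k=\frac1N\sum_i\|\nabla f_i(x_k)-y_{i,k}\|^2 .$$

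The estimator has conditional mean $G_k$ and conditional variance at most $W_k$. The choice of $\rho$ ensures

$$L\alpha\le\tfrac12,\qquad\rho\le\tfrac1{6N},\qquad N^2\kappa^2\rho^3\le\tfrac1{216}.$$

Smoothness gives

$$\mathbb E_kf(\hat x_{k+1})\le f(x_k)-\frac{3\alpha}4\|G_k\|^2+\frac\alpha4W_k .$$

Expanding the update of $z_k$ and using $\rho(z_k-x_k)=x_k-\hat x_k$ gives

$$\begin{aligned}\frac\mu2\mathbb E_k\|z_{k+1}-x^*\|^2\le{}&\frac\mu2\Big[(1-\rho)\|z_k-x^*\|^2+\rho\|x_k-x^*\|^2-\rho(1-\rho)\|z_k-x_k\|^2\Big]\\&+(1-\rho)G_k^\top(\hat x_k-x_k)+\rho\,G_k^\top(x^*-x_k)+\frac\alpha2\big(\|G_k\|^2+W_k\big).\end{aligned}$$

Bound the first inner product by convexity of $f$ and the second by strong convexity. Adding the two displays yields

$$\mathbb E_kV_{k+1}\le(1-\rho)V_k-\frac{\mu\rho}4\|z_k-x_k\|^2-\frac\alpha4\|G_k\|^2+\alpha W_k.\tag{19}$$

Next, (16) implies

$$(1+\rho)(x_{k+1}-x_k)=\rho(1-\rho)(z_k-x_k)-2\alpha g_k^{\rm SAGA}.$$

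Each table entry is refreshed with probability $1/N$. Young's inequality with parameter $1/(2N)$ therefore gives

$$\mathbb E_kW_{k+1}\le\Big(1-\frac1{2N}\Big)W_k+3NL^2\Big[2\rho^2\|z_k-x_k\|^2+8\alpha^2\big(\|G_k\|^2+W_k\big)\Big].\tag{20}$$

Let $\Psi_k=V_k+8N\alpha W_k$, and add $8N\alpha$ times (20) to (19). Our parameter bounds give

$$48N^2L^2\alpha\rho^2\le\frac{\mu\rho}4,\qquad192N^2L^2\alpha^3\le\frac\alpha4 .$$

So the terms in $\|z_k-x_k\|^2$ and $\|G_k\|^2$ are nonpositive. The coefficient of $W_k$ is at most $8N\alpha-2\alpha\le8N\alpha(1-\rho)$. Hence $\mathbb E_k\Psi_{k+1}\le(1-\rho)\Psi_k$.

Finally, $W_0\le L^2B^2$ and $8N\alpha L\le1$, so $\Psi_0\le2LB^2$. Since $x_k$ is a convex combination of $\hat x_k$ and $z_k$, strong convexity gives $\frac\mu2\|x_k-x^*\|^2\le V_k\le\Psi_k$. The lemma follows. ∎
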